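\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\hop}{\operatorname{hop}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\proofend}{\hspace*{\fill}\mbox{$\Box$}\medskip}

\title{A cube-root barrier in traceroute sampling:\\
what distant monitors miss in a random geometric graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Traceroute sampling maps a network by merging the routes from a set of
monitors. Flaxman and Vera proposed a capture-recapture estimator to reduce
its bias, and left open the analysis of that estimator on random geometric
graphs. This paper carries out the analysis in their model, where routes are
shortest paths and ties are broken by a fixed random perturbation. Let the
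graph have $n$ nodes and mean degree $d$, with $\log^K n\le d\le n^{3/7}$ for
a large constant $K=K(\eps)$. We prove that the map made by $k$ random
monitors has mean degree $\min\{k,d^{1/3}\}+kd/n$, up to a factor
$O(d^\eps)$. Discovery therefore stalls near $d^{1/3}$ edges per node, and
linearly many monitors are needed to find a constant fraction of the edges.
With two monitors at least three hops apart, every finite capture-recapture
estimate at another node is $o(d)$. Finally, if short edges may be missing in
some regions and $k\le n/d^{7/3}$, then no estimator of the degree
distribution has smaller worst-case error, up to a constant factor, than the
one that reports the degrees of the monitors themselves.
\end{abstract}

\section{Introduction}
Maps of the internet are assembled from routes. A few monitor nodes send
packets to many targets, and the paths that the packets follow are merged
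into a graph. An edge that lies on none of these paths is absent from the map,
so the degrees in the map can be very different from the true degrees
\cite{LBCX,CM,ACKM}.

There are two natural remedies. One is to add monitors until new edges stop
appearing. The other is to infer the number of missing edges from the overlap
between the views of different monitors. Flaxman and Vera \cite{FV} developed
the second remedy by adapting the capture-recapture census. They sketched a
proof that their estimator is asymptotically unbiased on Erd\H{o}s-R\'enyi
graphs of mean degree $d\gg\log n$.

That argument needs a locally tree-like graph. To test the effect of
clustering, Flaxman and Vera ran experiments on random geometric graphs. The
results suggested that the estimator removes a little of the bias there and is
not asymptotically unbiased. They remarked that this might be hard to prove,
and they also left open whether a much better estimator exists.

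On geometric graphs both remedies meet the same obstacle. Almost every edge
lies on no route of three or more hops, and so it cannot be seen by any
distant monitor.

\subsection{Our contribution}
We use the routing model of \cite{LBCX,FV} on a random geometric graph in the
square, with $n$ nodes and mean degree $d\le n^{3/7}$. There are three
results. Each holds with high probability when $d$ exceeds a sufficiently
large power of $\log n$, which may depend on the fixed $\eps>0$.
\begin{enumerate}
\item \emph{The discovery curve.} With $k$ random monitors, the map has mean
degree
\[
\min\{k,\;d^{1/3}\}+kd/n,
\]
up to a factor $O(d^\eps)$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The
curve has a plateau from $k\approx d^{1/3}$ to $k\approx n/d^{2/3}$. The upper
bound holds for every placement of the monitors. For random monitors it also
holds in expectation when $d$ is a large constant.
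\item \emph{The capture-recapture estimator.} For two monitors at least three
hops apart, every finite estimate at another node lies between the uncorrected
degree and $O(d^{5/6}\log^2n)$ (Theorem \ref{thm:fv}). So the correction never
points the wrong way, but it recovers a vanishing fraction of the degree. This
settles the question from \cite{FV} for $\log^{12}n\ll d\le n^{3/7}$.
\item \emph{Every other estimator.} Suppose that short edges have been removed
in an unknown set of regions, and that there are $k\le n/d^{7/3}$ random
monitors. In the worst case over the regions, every estimator misjudges the
degree of a random node by a factor $d^{1/3-\eps}$ with probability about
$1/2$. Every estimator of the degree cdf has error of order $1/\sqrt{k}$ with
constant probability (Theorem \ref{thm:any}). This error is already attained by
discarding everything beyond the first hop of each route.
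\end{enumerate}
The main tool is a rigidity theorem for routes (Theorem \ref{thm:straight}).
Away from the boundary, a route of $d^{2/3}$ or more hops uses only edges whose
length is at least $1-d^{-2/3+\eps}$ times the connection radius.

\subsection{Related work}
Lakhina, Byers, Crovella, and Xie \cite{LBCX} found the bias of traceroute
sampling by experiment. Clauset and Moore \cite{CM} and Achlioptas, Clauset,
Kempe, and Moore \cite{ACKM} computed the degree distribution of one
breadth-first tree in a random graph. Bhamidi, Goodman, van der Hofstad, and
Komj\'athy \cite{BGHK} did so for one shortest-path tree with random weights,
in the complete graph and the configuration model. For many monitors,
Dall'Asta et al.\ \cite{DABVV} gave a mean-field analysis, and the experiments
in \cite{CM} indicate that a number of monitors linear in $d$ recovers a
power-law exponent. Barford et al.\ \cite{BBBC} observed quickly diminishing
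returns from additional monitors on the internet. Van Mieghem and Wang
\cite{VW} studied the union of all shortest-path trees of a weighted network,
which they call its observable part. In the present model every edge is a route
between its own ends, so the observable part is the whole graph. We know of no
earlier rigorous analysis of the discovery curve, or of bias reduction, for
geometric graphs.

D\'iaz, Mitsche, Perarnau, and P\'erez-Gim\'enez \cite{DMPP} compared hop
distance with Euclidean distance in random geometric graphs. The scale
$d^{-2/3}$ appears in their work, and our estimate (\ref{eq:hop}) is a simple
form of their upper bound. Those results concern the number of hops and do not
say which edges a route uses. The shape of shortest paths in spatial networks
has also been studied by simulation and approximation \cite{KBD,QBLVK}. The
exponent $1/3$ is that of R\'enyi and Sulanke \cite{RS} for the number of
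vertices of the convex hull of random points in a disc, and it comes from the
same formula for the area of a cap.

Lemmas \ref{lem:below} and \ref{lem:above} adapt the classical method for the
first birth in a branching random walk, due to Hammersley, Kingman, and Biggins
(see \cite{Biggins}). The comparison of a spread-out graph with a branching
process is also standard; see Penrose \cite{Penrose} for percolation and Dey and
Kim \cite{DK} for first-passage percolation.

\subsection{Outline of what follows}
Section \ref{sec:model} describes the model and the estimator, and proves a
rough bound on the weight of a route. Section \ref{sec:short} uses that bound
to limit what monitors can see. Section \ref{sec:long} proves the rigidity
theorem and deduces that the exponent $1/3$ is sharp. Section \ref{sec:any}
treats arbitrary estimators, and Section \ref{sec:end} lists what remains open.

\section{Sampling model and estimation technique}
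\label{sec:model}
We scale the graph so that the connection radius is $1$. Thus $G$ has $n$
independent uniform vertices in the square $\R=[0,L]^2$, and two vertices are
adjacent if they are within distance $1$. The density is $\lambda=n/L^2$, and
$d=\pi\lambda$. Throughout, $n$ is large and
\[
d_0\le d\le n^{3/7},
\]
where $d_0$ is a large constant. In particular $L\ge d^{2/3}$. We write $|e|$
for the Euclidean length of an edge, $\hop(x,y)$ for graph distance, and whp
for ``with probability $1-o(1)$.'' The letters $c,C$ denote positive constants
that may change from line to line.

We use two consequences of the Chernoff bound without comment. If
$d\ge\log n$, then whp every disc of radius $2$ contains $O(d)$ vertices. If
$d\gg\log n$, then whp every degree is at least $d/5$, and every point of $\R$
is within distance $1$ of a vertex.

As in \cite{FV}, edge $e$ costs $1+\eta_e$, where the $\eta_e$ are independent
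and uniform on $[-1/n,1/n]$. The \emph{route} between two vertices is the
cheapest path. It is almost surely unique, and its subpaths are routes. Call
$w_e=(1+n\eta_e)/2$ the \emph{weight} of $e$. The weights are uniform on
$[0,1]$, and $w(P)$ denotes their sum along $P$. If $2h+1<n$, then every
$h$-hop path is cheaper than every path with more hops. Alternate vertices of a
path with fewest hops are pairwise more than $1$ apart, so such a path has
$O(L^2)=O(n/d)$ hops. Since $d\ge d_0$, \emph{the route is the lightest among
the paths with fewest hops}.

Every vertex is a target. Let $G_s$ be the tree of routes from a monitor $s$,
and let $N_s(u)$ be the set of neighbors of $u$ in $G_s$. The \emph{map} made
by a monitor set $S$ is $\bigcup_{s\in S}G_s$, and $\bar d(S)$ is its mean
degree over all $n$ vertices. By $k$ \emph{random monitors} we mean a uniformly
random $k$-set of vertices, chosen independently of everything else. The
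estimator of Flaxman and Vera is
\[
\widehat{\deg}_{s,t}(u)=\frac{|N_s(u)|\,|N_t(u)|}{|N_s(u)\cap N_t(u)|}
\]
when the denominator is at least $3$, and $\infty$ otherwise. With more
monitors, they form pairs and take the median of the finite values. Their
estimate of the degree distribution is the empirical distribution of the finite
estimates.

\subsection{Slack and weight}
The \emph{slack} of an $h$-hop path $P$ from $x$ to $y$ is
\[
\delta(P)=1-|x-y|/h .
\]
The \emph{direction} of $P$ is $(y-x)/|y-x|$, and its \emph{steps} are the
differences of consecutive vertices. A route with more slack has more
competitors, and so it must be lighter. The following lemma quantifies this.

\begin{lemma}\label{lem:rough}
There is an absolute constant $C_1$ with the following property. Condition on
the positions of two vertices $x,y$. Let $h\ge2$ be an integer, and let
$\delta>0$ and $\Lambda\ge1$. Suppose that $h/3\le|x-y|\le h(1-\delta)$ and
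\[
p:=C_1\Lambda\,(d\delta^{3/2})^{-1+1/h}<1 .
\]
Then, with probability at least $1-2he^{-\Lambda}$, some $h$-hop path from $x$
to $y$ has all its edge weights at most $p$.
\end{lemma}

\pf Let $\theta=(y-x)/|y-x|$, let $\theta^\perp$ be a unit normal, and put
$z_i=x+i(y-x)/h$. For $0<i<h$ define the cell
\[
Q_i=\R\cap\{z_i+a\theta+b\theta^\perp:\ |a|\le\delta/8,\ |b|\le\sqrt\delta/4\}.
\]
Since $\delta\le2/3$, the cells are disjoint and miss $x$ and $y$. Since
$(1-3\delta/4)^2+\delta/4\le1$, any two vertices in consecutive members of
$\{x\},Q_1,\dots,Q_{h-1},\{y\}$ are adjacent.

Each cell has area at least $\delta^{3/2}/40$, even near the boundary. Indeed,
$\R$ contains a point at horizontal distance $1$ from $z_i$ and a point at
vertical distance $1$. One of the two is at least $1/\sqrt2$ from the line
$xy$. The triangle spanned by this point and $z_i\pm\theta/3$ lies in $\R$. For
one choice of sign, it contains the rectangle $|a|\le1/12$, $0\le\pm b\le1/10$.

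The expected number of vertices in a cell is therefore at least
$d\delta^{3/2}/130$, and $p<1$ implies $d\delta^{3/2}\ge C_1\Lambda$. Put
$\nu=\lceil d\delta^{3/2}/300\rceil$. If $C_1$ is large, each cell contains at
least $\nu$ vertices except with probability $e^{-\Lambda}$. Keep exactly $\nu$
in each. Also $p\ge100\Lambda\nu^{-1+1/h}$, and hence $\nu\ge100\Lambda$.

Let $V_0=\{x\}$, and let $V_{i+1}$ be the set of kept vertices of $Q_{i+1}$
joined to $V_i$ by an edge of weight at most $p$. Put
$a_i=\min\{\nu^{i/h},\nu/4\}$. Given $V_i$ with $|V_i|\ge a_i$, the variable
$|V_{i+1}|$ is binomial with mean at least
\[
\tfrac12\nu\min\{1,pa_i\}\ \ge\ \max\{2a_{i+1},\,50\Lambda\}.
\]
So $|V_{i+1}|\ge a_{i+1}$ except with probability $e^{-\Lambda}$. Finally
$pa_{h-1}\ge25\Lambda$, so $y$ has an edge of weight at most $p$ to $V_{h-1}$
except with probability $e^{-\Lambda}$.
\proofend

Suppose now that $d\gg\log n$, and put $\delta_0=(C\log n/d)^{2/3}$ with $C$
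large. For $|x-y|>1$, take the cells above with $\delta=\delta_0$ and
$h=\lceil|x-y|/(1-\delta_0)\rceil$. Each is empty with probability at most
$n^{-5}$. So whp
\begin{equation}\label{eq:hop}
\hop(x,y)\le\lceil|x-y|/(1-\delta_0)\rceil\qquad\text{for all vertices }x,y .
\end{equation}
In particular, the ends of a route with $h\ge2$ hops are at least $h/3$ apart.
Take $\Lambda=6\log n$ and $\delta=1-|x-y|/h$. Then whp the conclusion of Lemma
\ref{lem:rough} holds for all admissible $x,y,h$ at once. Hence whp
\begin{equation}\label{eq:weight}
w(P)\le Ch\log n\,\bigl(d\,\delta(P)^{3/2}\bigr)^{-1+1/h}
\qquad\text{for every route $P$ with $h\ge2$ hops.}
\end{equation}
Here we used the fact that $w(P)\le hp$ is trivial when $p\ge1$.

\section{Theoretical analysis of short routes}
\label{sec:short}
This section bounds the size of the map and the value of the estimator. Both
bounds use only the last few hops of each route.

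\begin{theorem}\label{thm:upper}
Let $d_0\le d\le n^{3/7}$, and let $E_3$ be the set of edges that lie on some
route of three or more hops. Then $\E|E_3|=O(nd^{1/3}\log^2d)$. For $k$ random
monitors,
\[
\E\,\bar d(S)=O\bigl(\min\{k,\,d^{1/3}\log^2d\}+kd/n\bigr).
\]
If also $d\ge\log n$, then whp every monitor set $S$ satisfies
\[
\bar d(S)\le\min\{2|S|,\,d^{1/3}\log^3d\}+O(|S|d/n).
\]
\end{theorem}

\pf Apply Lemma \ref{lem:rough} to each pair with $1<|x-y|<3$, taking $h=3$,
$\delta=1-|x-y|/3$, and $\Lambda=\log d$. Call the pair exceptional if $p<1$ and
the promised path does not exist. The expected number of exceptional pairs is
$O(nd\cdot e^{-\Lambda})=O(n)$, and each has at most one three-hop route.

Any other edge $e\in E_3$ lies on a three-hop route between a pair that is not
exceptional. Then $w_e\le3p=3C_1d^{-2/3}\delta^{-1}\log d$. Also
$|x-y|\le2+|e|$, so $\delta\ge(1-|e|)/3$. Therefore
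\[
w_e\,(1-|e|)\le\tau:=9C_1d^{-2/3}\log d .
\]
The expected number of edges with this property is at most
\[
nd\int_0^1\min\{1,\tau/a\}\,\mathrm{d}a=O(nd^{1/3}\log^2d).
\]

An edge of $G_s$ joins some vertex $v$ to its parent. If the edge is not in
$E_3$, then $|v-s|\le2$. So the map has at most
$|E_3|+\sum_{s\in S}\#\{v:|v-s|\le2\}$ edges. It also has at most $|S|n$ edges.
Taking expectations gives the second claim, and Markov's inequality for $|E_3|$
gives the third.
\proofend

\emph{Discussion:} The set $E_3$ does not depend on the monitors. An edge
outside it is captured by no distant monitor, however many there are. In
particular, when $d\ge\log n$, a map that contains a constant fraction of the
edges needs $\Omega(n)$ monitors, even if they are placed with full knowledge of
the graph and its weights.

\begin{theorem}\label{thm:fv}
Let $\log^{12}n\ll d\le n^{3/7}$. Whp the following hold.
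\begin{enumerate}
\item[(a)] For all vertices $s,u$ and all integers $1\le j\le\hop(s,u)$,
\[
|N_s(u)|\le Cj^4d^{1/(j+1)}\log n .
\]
\item[(b)] For all $s,t$ with $\hop(s,t)\ge3$, and all $u\notin\{s,t\}$ with a
finite estimate,
\[
|N_s(u)\cup N_t(u)|\le\widehat{\deg}_{s,t}(u)\le Cd^{5/6}\log^2n=o(\deg(u)).
\]
\end{enumerate}
\end{theorem}

\pf (a) Let $x$ be the ancestor of $u$ in $G_s$ that is $j$ hops above it. Put
$h=j+1$, $\rho=|u-x|\le j$, and $\theta=(u-x)/\rho$. For a neighbor $v$ of $u$,
let $a=a(v)=1-\ip{v-u}{\theta}\in[0,2]$. Then $|v-x|^2\le(\rho+1)^2-2\rho a$, so
\[
h-|v-x|\ \ge\ j-\rho+\frac{\rho a}{\rho+1}\ \ge\ \frac a4 .
\]
(For the last step, consider $\rho\ge1/2$ and $\rho<1/2$ separately.) If $v$ is
a child of $u$, the route from $x$ to $v$ has $h$ hops and slack at least
$a/(4h)$. By (\ref{eq:weight}),
\begin{equation}\label{eq:child}
w_{uv}\le Ch^{5/2}\log n\,(da^{3/2})^{-1+1/h}.
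\end{equation}

Now fix any $x,u,h$, and condition only on the positions of $x$ and $u$. The
chord of the unit disc at depth $a$ has length at most $2\sqrt{2a}$. So the
number of neighbors $v\ne x$ that satisfy (\ref{eq:child}) is binomial with mean
at most
\[
Ch^{5/2}\log n\int_0^2 2\lambda\sqrt{2a}\,(da^{3/2})^{-1+1/h}\,\mathrm{d}a
=O(h^{7/2}d^{1/h}\log n).
\]
The Chernoff bound and a union bound over the at most $n^3$ triples $(x,u,h)$
prove (a).

(b) The vertex $u$ is at least one hop from one monitor and at least two hops
from the other. Part (a) bounds $|N_s(u)|\,|N_t(u)|$ by
$Cd^{1/2+1/3}\log^2n=o(d)$. The lower bound follows from the identity
\[
|A|\,|B|-|A\cup B|\,|A\cap B|=|A\setminus B|\,|B\setminus A|
\]
for finite sets $A$ and $B$.
\proofend

\emph{Discussion:} Two random monitors are at least three hops apart whp. The
true degree cdf at $d/10$ is $0$. If $f\ge1$ vertices other than the monitors
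receive finite estimates, then the estimated cdf at $d/10$ is at least
$f/(f+2)$. If $f=0$, the estimated distribution rests on at most the two
monitors.

\section{Theoretical analysis of long routes}
\label{sec:long}
In this section and the next, fix $\eps\in(0,1/3)$ and assume
\begin{equation}\label{eq:range}
\log^Kn\le d\le n^{3/7},
\end{equation}
where $K=K(\eps)$ is large enough. Put
\[
\Delta=d^{-2/3+\eps},\qquad \delta_*=(\log^4n/d)^{2/3},
\]
and let $m$ be the power of two with $1/(2\delta_*)<m\le1/\delta_*$. Then
$m=o(d^{2/3})$, so $m=o(L)$. Also $m\Delta\to\infty$ and $m\delta_0\to0$. By
(\ref{eq:hop}), whp
\begin{equation}\label{eq:local}
\hop(x,y)\le|x-y|+2\qquad\text{whenever }|x-y|\le5m .
\end{equation}

\begin{theorem}\label{thm:straight}
Under (\ref{eq:range}), whp the following holds for every $m$-hop route whose
vertices are all at distance at least $1$ from the boundary of $\R$. If $\theta$
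is the direction of the route, then each of its steps $z$ satisfies
$\ip z\theta\ge1-\Delta$.
\end{theorem}

The proof determines the weight of a route to first order as a function of its
slack. This function is strictly convex, so the two halves of a route must share
the slack almost equally. Repeated halving then spreads the slack over all the
steps.

\subsection{The weight of a route}
Define
\[
\kappa=\frac{(3/2)^{3/2}}{e^{5/2}\sqrt{2\pi}},\qquad
\mu(\delta)=\frac{\kappa}{\lambda\delta^{3/2}} .
\]
For a unit vector $\theta$, let $\delta_\theta(P)$ be the average of the
nonnegative numbers $1-\ip z\theta$ over the steps $z$ of $P$. When $\theta$ is
the direction of $P$, this equals $\delta(P)$.

\begin{lemma}\label{lem:below}
Fix $\gamma\in(0,1)$. Whp, for every $\delta\in[1/d,1]$, every path with
$h\ge\log^2n$ hops and slack at most $\delta$ has weight at least
$(1-\gamma)h\mu(\delta)$.
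\end{lemma}

\pf Fix $h$, $\theta$, and $\delta',\tau>0$. Consider an $h$-hop path with steps
$z_i$ and weights $w_i$, and put $a_i=1-\ip{z_i}\theta$. If
$\delta_\theta(P)\le\delta'$ and $w(P)\le h\tau$, then
\[
\prod_{i=1}^h\exp\Bigl(\frac52-\frac{3a_i}{2\delta'}-\frac{w_i}\tau\Bigr)\ge1 .
\]
So the expected number of such paths is at most
\[
n\left(\lambda e^{5/2}\int_0^\infty2\sqrt{2a}\,e^{-3a/(2\delta')}\,\mathrm{d}a
\int_0^\infty e^{-w/\tau}\,\mathrm{d}w\right)^{h}
=n\left(\frac{\tau}{\mu(\delta')}\right)^h .
\]
Take $\tau=(1-\gamma/2)\mu(\delta')$. Sum over $h\ge\log^2n$, over $n$ equally
spaced directions $\theta$, and over the multiples $\delta'$ of $n^{-2}$ in
$(0,2]$. The sum is $o(1)$. A path with slack at most $\delta$ has
$\delta_\theta(P)\le\delta'$ for one of these directions and some
$\delta'\le\delta+6n^{-2}=(1+o(1))\delta$. The lemma follows.
\proofend

\begin{lemma}\label{lem:above}
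Fix $\gamma\in(0,1)$. Whp the following holds for all vertices $x,y$ at distance
at least $1$ from the boundary and all integers $h\ge\log^3n$. If
$\delta=1-|x-y|/h$ lies in $[\delta_*,d^{-1/2}]$, then some $h$-hop walk from
$x$ to $y$ has weight at most $(1+\gamma)h\mu(\delta)$.
\end{lemma}

\pf We construct a branching walk, embed it in the graph, and then attach its
two ends to $x$ and $y$.

\smallskip\emph{The branching walk.}
On $\Pi=\{(\alpha,\beta,\omega):\beta^2<2\alpha,\ \omega>0\}$, the function
$\kappa e^{5/2-3\alpha/2-\omega}$ is a probability density with mean $(1,0,1)$.
We use the local limit theorem \cite[Section 19]{BR}: for i.i.d.\ random vectors
with a bounded density and a finite nonsingular covariance matrix, the density of
the centered and normalized sum converges uniformly to the Gaussian density.
Take $b$ independent samples $(\alpha_i,\beta_i,\omega_i)$. For all large $b$ and
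all $(\alpha_0,\beta_0)\in[-1,1]^2$, the event
\begin{equation}\label{eq:block}
\Bigl|\alpha_0+\sum_{i=1}^b\alpha_i-b\Bigr|\le1,\qquad
\Bigl|\beta_0+\sum_{i=1}^b\beta_i\Bigr|\le1,\qquad
b-1\le\sum_{i=1}^b\omega_i\le b
\end{equation}
has probability at least $2c_1b^{-3/2}$, where $c_1>0$ is absolute. Fix such a
$b$ with $c_1e^{-4}b^{-3/2}(1+\gamma/4)^b\ge2$. Then fix a compact set
$D\subset\Pi$ that a sample misses with probability at most $c_1b^{-5/2}$. On the
event (\ref{eq:block}) the joint density is at most $e^4\kappa^b$. So the
sequences in $D^b$ that satisfy (\ref{eq:block}) have volume at least
$c_1e^{-4}b^{-3/2}\kappa^{-b}$.

Consider the branching process in which the children of each particle are
labeled by a Poisson process of intensity $(1+\gamma/4)\kappa$ on $D$. Give the
root any offset $(\alpha_0,\beta_0)\in[-1,1]^2$. Call a particle of generation
$b$ \emph{successful} if the labels along its line of descent satisfy
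(\ref{eq:block}). The number $Y$ of successful particles has $\E Y\ge2$. The
number $Z$ of particles in generations $0,\dots,b$ has $\E e^Z<\infty$, because
the offspring law is Poisson and $b$ is fixed. Since $Y\le Z$, we have
$\E e^{-rY}\le e^{-2r+Cr^2}$ for $r>0$.

Put $M=\lceil\log^2n\rceil$ and $M'=\lceil\log^3n\rceil$, and start $M$
independent processes with arbitrary offsets. Apply Markov's inequality to
$e^{\sum Z}$, and to $e^{-r\sum Y}$ with $r$ a small constant. Except with
probability $e^{-cM}$, there are at most $M'$ particles in all, and at least $M$
of them are successful.

\smallskip\emph{The embedding.}
Fix $h$ and the positions of $x,y$. Replace the other $n-2$ vertices by a
Poisson process of intensity $\lambda$. Let $\theta=(y-x)/|y-x|$ and
$z_i=x+i(1-\delta)\theta$. The discs $U_i$ of radius $1/3$ about the $z_i$ are
disjoint and lie in $\R$. Let $B_i\subset U_i$ be the box
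\[
B_i=\{z_i-\delta\alpha_0\theta+\sqrt\delta\,\beta_0\theta^\perp:\
(\alpha_0,\beta_0)\in[-1,1]^2\}.
\]
Let the label $(\alpha,\beta,\omega)$ stand for an edge with
\[
\text{step }\ (1-\delta\alpha)\theta+\sqrt\delta\,\beta\theta^\perp
\qquad\text{and weight }\ (1+\gamma/2)\mu(\delta)\,\omega .
\]
The squared length of this step is $1-\delta(2\alpha-\beta^2)+\delta^2\alpha^2$.
For large $n$ it is less than $1$ on $D$, because $D$ is compact and
$\delta\to0$. For the same reason, $b$ such steps from $B_i$ visit
$U_{i+1},\dots,U_{i+b}$ in turn. If their labels satisfy (\ref{eq:block}), they
end in $B_{i+b}$ and have total weight at most $(1+\gamma/2)b\mu(\delta)$. In
label coordinates, the edges at a vertex have intensity
\[
\lambda\delta^{3/2}(1+\gamma/2)\mu(\delta)=(1+\gamma/2)\kappa .
\]

Expose the discs in order. Suppose that at most $M'$ particles have been chosen
in $U_i$, and number them. Give each point $v$ of $U_{i+1}$ independent uniform
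marks $W_1(v),\dots,W_{M'}(v)$. Use $W_q(v)$ as the weight of the edge from
particle $q$ to $v$, if there is one. Let $p_D=O(\mu(\delta))=O(\log^{-4}n)$ be
the largest weight that $D$ allows. Declare $v$ a child of particle $q$ if the
edge between them has its label in $D$ and $W_l(v)>p_D$ for all $l\ne q$.

For different $q$, these conditions define disjoint subsets of the marked Poisson
process. So the sets of children are independent Poisson processes on $D$. Their
intensity is
\[
(1-p_D)^{M'-1}(1+\gamma/2)\kappa\ \ge\ (1+\gamma/4)\kappa,
\]
and we thin them to obtain equality. This reproduces the branching process for
as long as no generation exceeds $M'$. Hence, except with probability $e^{-cM}$,
any $M$ particles in $B_i$ have $M$ distinct successful descendants in
$B_{i+b}$. These serve as the roots for the next $b$ discs.

Write $h=g+Jb+g'$, with $g=\lceil\log n\rceil$ and $g\le g'<g+b$. The expected
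number of points in $B_g$ is $4\lambda\delta^{3/2}\ge\log^4n$, so it contains $M$
points except with probability $e^{-cM}$. After $J$ rounds we obtain a $Jb$-hop
path from some $x'\in B_g$ to some $y'\in B_{h-g'}$, of weight at most
$(1+\gamma/2)h\mu(\delta)$. The failure probability is at most
$(J+1)e^{-c\log^2n}$. Conditioning the Poisson process to have $n-2$ points
multiplies this by $O(\sqrt n)$. So whp the path exists in $G$ for all $x,y,h$.

\smallskip\emph{The two ends.}
We have $g/3\le|x-x'|\le g(1-\delta)+2\delta\le g(1-\delta/2)$, and
$d^{1/g}\le e$. Recall that whp Lemma \ref{lem:rough} applies to all pairs with
$\Lambda=6\log n$. For $x,x'$ and $g$ hops it has $p=O(\mu(\delta)\log n)<1$. So
there is a $g$-hop path from $x$ to $x'$ of weight $O(\mu(\delta)\log^2n)$. In the
same way there is a $g'$-hop path from $y'$ to $y$. The added weight is
$o(h\mu(\delta))$.
\proofend

\subsection{Rigidity of routes}
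\noindent\emph{Proof of Theorem \ref{thm:straight}:}
Put $\xi=\eps/4$, and choose $\gamma>0$ with $(1-\gamma)(2+3\xi^2)>2(1+\gamma)$.
Assume (\ref{eq:local}) and the conclusions of Lemmas \ref{lem:below} and
\ref{lem:above}.

Let $P$ be a route with $2h$ hops, where $h\ge\log^3n$. Suppose that its ends are
at least $1$ from the boundary and that its slack $\delta$ is at most $d^{-1/2}$.
We claim that
\begin{equation}\label{eq:half}
\text{each half of $P$ has slack at most }\max\{(1+\xi)\delta,\ 2\delta_*\}.
\end{equation}
By the triangle inequality, the slacks of the halves add up to at most $2\delta$.
This proves the claim when $\delta<\delta_*$. Otherwise Lemma \ref{lem:above}
gives $w(P)\le2(1+\gamma)h\mu(\delta)$. Suppose that one half has slack
$(1+a)\delta$ with $a>\xi$, so that the other has slack at most $(1-a)\delta$. If
$a\le1/2$, then Lemma \ref{lem:below} gives
\[
w(P)\ge(1-\gamma)h\mu(\delta)\bigl[(1+a)^{-3/2}+(1-a)^{-3/2}\bigr]
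\ge(1-\gamma)(2+3\xi^2)h\mu(\delta).
\]
If $a>1/2$, then the other half alone has weight at least
$(1-\gamma)2^{3/2}h\mu(\delta)$. Both cases contradict the choice of $\gamma$,
which proves (\ref{eq:half}).

Now take a route as in the theorem. By (\ref{eq:local}) its slack is at most
$2/m\le4\delta_*$. Halve it repeatedly, until the number of hops in a piece lies
in $[\log^3n,2\log^3n)$. By induction using (\ref{eq:half}), every piece has slack
at most
\[
\bar\delta:=4\delta_*(1+\xi)^{\log_2m}\le4\delta_*d^{\xi}\le d^{-1/2}.
\]
If a piece has direction $\theta'$, then each half $P'$ has
$\delta_{\theta'}(P')\le2\bar\delta$. So the direction $\theta''$ of $P'$
satisfies $\ip{\theta''}{\theta'}\ge1-2\bar\delta$, that is,
$|\theta''-\theta'|\le2\bar\delta^{1/2}$.

A step $z$ in a final piece with direction $\theta'$ has
$1-\ip z{\theta'}\le2\bar\delta\log^3n$. Hence $1-|z|$ and $|z-\theta'|^2$ are both
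$O(\bar\delta\log^3n)$. Adding the changes of direction over at most $\log_2m$
halvings gives $|z-\theta|^2=O(\bar\delta\log^3n)$. Therefore
\[
1-\ip z\theta=\tfrac12(1-|z|^2)+\tfrac12|z-\theta|^2
=O(d^{-2/3+\eps/4}\log^6n),
\]
which is at most $\Delta$ when $K$ is large.
\proofend

\subsection{The exponent $1/3$ is sharp}
\begin{theorem}\label{thm:lower}
Assume (\ref{eq:range}), and let $S$ be a set of $k\ge1$ random monitors. Whp all
but $o(n)$ vertices have degree at least $(1-o(1))\min\{k,d^{1/3-\eps}\}$ in the
map, and
\[
\bar d(S)=\Omega\bigl(\min\{k,\,d^{1/3-\eps}\}+kd/n\bigr).
\]
\end{theorem}

\pf Say that $v\neq s$ \emph{faces} $s$ if the edge from $v$ to its parent in
$G_s$ makes an angle of at most $3\sqrt\Delta$ with $s-v$. We first show that whp,
uniformly in $s$, all but $o(n)$ vertices face $s$. Assume (\ref{eq:local}) and
the conclusion of Theorem \ref{thm:straight}.

Fix $s$, and write $H(v)=\hop(s,v)$. Call $v$ \emph{inner} if it is at distance at
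least $2m$ from $s$ and from the boundary. Only $O(dmL)=o(n)$ vertices are not
inner. For an inner vertex $v$, let $\theta(v)$ be the direction of the last $m$
hops of the route from $s$ to $v$. Call $v$ \emph{bad} if it is inner and the angle
between $\theta(v)$ and $v-s$ exceeds $\sqrt\Delta$. By Theorem
\ref{thm:straight}, the last step makes an angle of at most $2\sqrt\Delta$ with
$\theta(v)$. So an inner vertex that is not bad faces $s$.

To count the bad vertices, fix a unit vector $\zeta$ and $\rho\in[0,m)$. Let
$z_0,\dots,z_J$ be those points $z_j=s+(\rho+jm)\zeta$, $j\ge0$, that lie in $\R$,
if there are any. Choose a vertex $v_j$ within distance $1$ of $z_j$, and choose a
bad one if possible. By (\ref{eq:local}), $H(v_{j+1})-H(v_j)\le m+4$.

A bad vertex gives a shortcut. If $v_j$ is bad, then $j<J$, and the angle between
$\theta(v_j)$ and $\zeta$ is at least $\sqrt\Delta-O(1/m)\ge\sqrt\Delta/2$. Let
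$v'$ be the ancestor $m$ hops above $v_j$. Then $m-2\le|v_j-v'|\le m$, so
\[
|v_{j+1}-v'|\le m\,|\theta(v_j)+\zeta|+4\le2m-cm\Delta+4 .
\]
Since $H(v')=H(v_j)-m$, the bound (\ref{eq:local}) gives
$H(v_{j+1})-H(v_j)\le m+6-cm\Delta$.

On the other hand, $H(v_J)\ge\rho+Jm-1$ and $H(v_0)\le\rho+3$. Summing the
increments shows that the number of bad $v_j$ is at most
\[
(6J+4)/(cm\Delta)=O\bigl(L/(m^2\Delta)\bigr).
\]
Let $U$ be the union of the unit discs about the bad vertices. Integrating over
$\rho$ shows that each ray from $s$ meets $U$ in length $O(L/(m\Delta))$. In polar
coordinates, $U$ therefore has area $O(L^2/(m\Delta))$. Each point lies in $O(d)$
of the discs, so there are $O(dL^2/(m\Delta))=o(n)$ bad vertices.

Now use $k'=\min\{k,\lfloor d^{1/3-\eps}\rfloor\}$ of the monitors, chosen at
random. Their positions are independent and uniform. For a vertex $v$ and one of
these monitors $s$, call $(v,s)$ \emph{lost} if $v$ does not face $s$, or if
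another of the $k'$ monitors lies within angle $6\sqrt\Delta$ of $s$ as seen from
$v$. The second event has probability $O(k'\sqrt\Delta)=O(d^{-\eps/2})$. So whp
only $o(nk')$ pairs are lost, and all but $o(n)$ vertices belong to $o(k')$ lost
pairs. For a fixed $v$, the pairs that are not lost give distinct parents of $v$.
This proves the first claim.

The second claim follows because the map also contains all the edges at each
monitor, of which there are at least $d/5$.
\proofend

\emph{Discussion:} With many monitors, the correction can do harm. Suppose that
$k=o(n/(d\log^2d))$. Then all but $o(n)$ vertices are at least $\log d$ hops from
every monitor. By Theorem \ref{thm:fv}(a) with $j=\lfloor\log d\rfloor$, any finite
estimate at such a vertex is $O(\log^{10}n)$. So if
$\min\{k,d^{1/3-\eps}\}\gg\log^{10}n$, then almost every vertex receives either no
estimate or an estimate worse than its uncorrected degree. Table 3 of \cite{FV}
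shows a similar reversal at $8$ and $16$ monitors, although its graphs are far too
small for our asymptotics to apply.

\section{Arbitrary estimators}
\label{sec:any}
An observer who knows that the graph is exactly a random geometric graph can
estimate $d$ from the degree of one monitor. A lower bound for all estimators
therefore needs a larger family of graphs. It is enough to let short edges be
present in some regions and absent in others.

Divide $\R$ into $T$ equal square tiles, with side between $17m$ and $18m$. A tile
is \emph{interior} if it does not touch the boundary. For a set $A$ of interior
tiles, form $G^A$ from $G$ by deleting every edge that is shorter than $1-\Delta$
and has an end in a tile of $A$. The deletion ignores the weights, so routing in
$G^A$ follows the same model as before.

An \emph{estimator} is any function, possibly randomized, of the monitors and
their routes in $G^A$. It may also use $G$, the positions, and all the weights.
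Only $A$ is hidden from it.

\begin{theorem}\label{thm:any}
Assume (\ref{eq:range}), and let there be $k$ random monitors, where
$1\le k\le n/d^{7/3}$.
\begin{enumerate}
\item[(a)] For every estimator of the degrees there is a fixed set $A$ with the
following property. With probability at least $1/2-o(1)$, the estimate at a
uniformly random vertex differs from its degree in $G^A$ by a factor of at least
$d^{1/3-\eps}$.
\item[(b)] For every estimator of the fraction of vertices with degree at most
$d/10$ in $G^A$, there is a fixed set $A$ for which the error is at least
$1/(200\sqrt k)$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

\pf Whp every tile contains $(1+o(1))n/T$ vertices. Whp every vertex has at least
$d/5$ neighbors in its own tile, and at most $3d\Delta$ edges of length at least
$1-\Delta$. Assume these events, (\ref{eq:local}), and the conclusion of Theorem
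\ref{thm:straight}. None of them involves $A$. For every $A$, the vertices in tiles
of $A$ then have degree at most $3d^{1/3+\eps}$ in $G^A$, and all other vertices
have degree at least $d/5$.

Call a tile \emph{watched} if it meets the disc of radius $8m$ about some monitor.
At most $4k$ tiles are watched. We claim that the observed routes depend on $A$
only through the watched tiles.

First, a route of $G$ with at least $m$ hops contains no deleted edge. Such an edge
would lie on an $m$-hop subroute that meets an interior tile and so stays away from
the boundary. By Theorem \ref{thm:straight}, the edge would have length at least
$1-\Delta$. So every such route is also a route of $G^A$.

Second, suppose that $s$ is a monitor and $\hop(s,v)<m$ in $G$. Choose a vertex $u$
with $3m-1\le|u-s|\le3m+1$. The routes of $G$ from $s$ to $u$ and from $u$ to $v$
each have at least $m$ hops, so both survive in $G^A$. By (\ref{eq:local}) they
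have at most $8m$ hops together. Since $16m+1<n$, the route of $G^A$ from $s$ to $v$
has at most $8m$ hops. It is therefore the cheapest path in the subgraph of $G^A$
induced by the disc of radius $8m$ about $s$. That subgraph depends only on which
watched tiles are in $A$. This proves the claim.

Note that $T=\Theta(n/(dm^2))\gg n/d^{7/3}$, so $k=o(T)$. In each part we choose $A$
at random, independently of everything else. Averaging then gives a fixed $A$.

(a) Put each interior tile in $A$ independently with probability $1/2$. With
probability $1-o(1)$, a random vertex lies in an interior tile that is not watched.
Given everything the estimator sees, the degree of this vertex is at most
$3d^{1/3+\eps}$ with probability $1/2$ and at least $d/5$ otherwise. No number is
within a factor $d^{1/3-\eps}$ of both ranges.

(b) We use Le Cam's two-point method. Let $\tau=1/(100\sqrt k)$, and let $\sigma$ be
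a uniform sign. Put each interior tile in $A$ independently with probability
$1/2+\sigma\tau$. Condition on $G$, the weights, and the monitors. The estimator
learns about $\sigma$ only through at most $4k$ coin flips. The relative entropy
between the two laws of these flips is at most $4k\cdot9\tau^2$. By Pinsker's
inequality their total variation distance is at most $0.05$. So any guess of
$\sigma$ is wrong with probability at least $0.475$.

Let $q=1-o(1)$ be the fraction of vertices in interior tiles. The quantity to be
estimated is the fraction of vertices in tiles of $A$. Given $\sigma$, it has mean
$q(1/2+\sigma\tau)$ and variance $O(1/T)=o(\tau^2)$. Except with probability $o(1)$,
an estimate with error below $\tau/2$ therefore reveals $\sigma$ when compared with
$q/2$. So the error is at least $\tau/2$ with probability at least $0.475-o(1)$.
\proofend

\emph{Discussion:} Part (b) is tight. A monitor sees all of its own edges. In any
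graph, the fraction of the $k$ random monitors with degree at most a given threshold
is an unbiased estimate of the cdf there, with variance at most $1/(4k)$. On this
family, all the hops after the first improve the worst-case error by at most a
constant factor. In particular, the error $O(1/d)$ with two monitors, stated in
\cite{FV} for Erd\H{o}s-R\'enyi graphs, cannot be achieved on this family by any
estimator.

\section{Conclusion}
\label{sec:end}
In the range (\ref{eq:range}), distant monitors see about $d^{1/3}$ edges per vertex
of a random geometric graph. Two-monitor capture-recapture recovers a vanishing
share of the rest. Far from the monitors and the boundary, almost all edges can be
deleted without changing a single observed route. A flat discovery curve is
therefore compatible with a map that misses nearly the whole graph.

Several questions remain. The upper and lower bounds on the plateau differ by a
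factor of about $d^\eps$, and the lower bound is not proved for constant $d$. Our
bound on the capture-recapture estimator does not cover $d=O(\log^{12}n)$. The
proofs also rely on ties being broken by additive random weights, and we make no
claim about other routing rules or about the internet itself. It would be useful to
have a test, computable from the observed routes, for whether a network's routing
hides most of its edges in this way.

\end{document}
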